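# UNSOLVABLE NAVIER–STOKES EQUILIBRIUM PROBLEMS IN AN ANNULUS AND THE SHARPNESS OF THE FRICTION CONDITION IN LERAY'S PROBLEM WITH SLIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium problem for the stationary Navier–Stokes operator in a planar annulus, with a uniform normal flux and Navier slip with constant positive friction. We show that it can have no weak solution. In every annulus, for each small friction coefficient, there is a flux at which any nonzero rotation of the outer wall, with no body force, rules out all steady flows. The Tikhonov regularizations by the energy form then have unique solutions, which blow up. When the gap is small compared with the radius and the slip length, we decide for every flux whether the problem is solvable for all square integrable forces. This fails at exactly one flux if the friction coefficient is less than twice the viscosity times the outer curvature, and at no flux otherwise. Hence the friction condition in the existence theorem of Galdi and Yamamoto is sharp.

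**Keywords.** Equilibrium problems; Navier–Stokes operator; Leray's problem; Coercivity; Tikhonov regularization.

## 1. Introduction

Given a closed convex subset $K$ of a reflexive Banach space and a bifunction $\Phi$ on $K\times K$ vanishing on the diagonal, the equilibrium problem asks for $u\in K$ with

$$\Phi(u,y)\ge 0\quad\text{for all } y\in K. \tag{1.1}$$

Since the work of Ky Fan [1], existence theorems for nonmonotone problems have combined a continuity assumption with a compactness or coercivity assumption. The first was relaxed to pseudomonotonicity by Brézis [2] and Gwinner [3], and the second was weakened by Konnov and Dyabilkin [4]. Chadli [5] combined these relaxations and obtained existence, together with subsequential weak convergence of Tikhonov regularization. His model of a nonmonotone problem is the Navier–Stokes operator on the whole space, where coercivity follows from the energy identity.

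When fluid crosses the boundary, $K$ is an affine subspace which does not contain the origin, and the energy identity no longer gives coercivity. Whether a solution still exists is Leray's problem [6]. For Dirichlet data, the classical coercivity estimate can fail in an annulus [7]. Nevertheless, Korobkov, Pileckas and Russo [8] proved existence for arbitrary fluxes in smooth bounded planar domains; see [9] for data of low regularity. Galdi and Yamamoto [10] extended this theorem to Navier slip conditions, provided that the friction is large compared with the viscosity and the boundary curvature. This leaves the question whether the restriction comes from the method or from the equations.

In this paper, we show that it comes from the equations. In $\Omega=\{x\in\mathbb R^2: a<|x|<1\}$, with polar coordinates $(r,\theta)$ and outer normal $n$, we consider

$$\begin{cases}
-\Delta u+u\cdot\nabla u+\nabla p=f+\lambda e_\theta/r,\qquad \operatorname{div}u=0&\text{in }\Omega,\\
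u\cdot e_r=F/r&\text{on }\partial\Omega,\\
2(\mathbb Du\,n)\cdot e_\theta+\beta(u\cdot e_\theta-W)=0&\text{on }r=1,\\
2(\mathbb Du\,n)\cdot e_\theta+\beta\, u\cdot e_\theta=0&\text{on }r=a.
\end{cases}\tag{1.2}$$

Here $\mathbb Du$ is the symmetric gradient, $\beta>0$ is the friction coefficient, $2\pi F$ is the flux, $W$ is the speed of the outer wall, and $f\in L^2(\Omega;\mathbb R^2)$. The term with $\lambda\in\mathbb R$ is kept apart from $f$ because our main estimates do not depend on it. A viscosity $\nu$ and an outer radius $b$ are reduced to this case by scaling, with $\beta b/\nu$ and $F/\nu$ in place of $\beta$ and $F$. For (1.2), the friction condition of [10] reads $\beta\ge2$.

For $\beta<2$ we define a flux $F_*(\beta)<0$ by an explicit scalar equation, and we prove the following.

- In every annulus, if $\beta+|F|$ is small and there is no body force, then (1.2) has exactly one weak solution for each $W$ when $F\ne F_*$. It has none when $F=F_*$ and $W\neq0$ (Theorem 3.1).
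- If $(1-a)(1+\beta)$ is below an absolute constant, then (1.2) is solvable for all forces and wall speeds if and only if $\beta\ge2$ or $F\neq F_*$ (Theorem 3.2). The flux and the data may have any size.
- For each $\beta<2$, nonexistence occurs without body force in all sufficiently thin annuli, at $F=F_*$ and large $|W|$ (Theorem 3.3).

The rotationally symmetric unforced solutions are the spiral flows of G. Hamel [11], and it is elementary to see when they cease to exist. Unbounded families of such flows with slip were already observed in [10] for particular coefficients. That rules out a priori bounds, but not existence. The difficulty is to exclude nonsymmetric solutions of arbitrarily large amplitude.

We first show that every large solution is uniformly close to a rigid rotation, relative to its size. This step uses the maximum principle for the vorticity under slip conditions, a tool employed in [12, 13]. We then prove a rigidity estimate whose constant does not depend on the speed of rotation. It is a viscous, quantitative relative of the rigidity of Euler flows without stagnation points due to F. Hamel and Nadirashvili [14], and it uses the divergence form equation for the flow direction found in [15, 16].

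## 2. Preliminaries

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and integrals without a domain are taken over $\Omega$. We set $y^\perp=(-y_2,y_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$, and

$$h=e_r/r,\qquad R=re_\theta,\qquad G=\|f\|+\beta|W|.$$

Thus $h^\perp=e_\theta/r$. Let

$$X=\{v\in H^1(\Omega;\mathbb R^2):\operatorname{div}v=0,\ v\cdot n=0\text{ on }\partial\Omega\},\qquad K_F=Fh+X,$$

$$\mathcal A(u,\varphi)=2\int\mathbb Du:\mathbb D\varphi+\beta\int_{\partial\Omega}u\cdot\varphi,\qquad 
\ell(\varphi)=\int(f+\lambda h^\perp)\cdot\varphi+\beta W\int_{r=1}\varphi\cdot e_\theta .$$

**Definition 2.1.** A *solution* of (1.2) is a solution of (1.1) with $K=K_F$ and

$$\Phi(u,y)=\mathcal A(u,y-u)+\int(u\cdot\nabla u)\cdot(y-u)-\ell(y-u).$$

Since $K_F$ is affine, this is the usual notion of weak solution. Write $u=Fh+v$ and $\omega=\operatorname{curl}u=\operatorname{curl}v$. We have $\mathcal A(h,\cdot)=0$ on $X$ and $u\cdot\nabla u=\omega u^\perp+\nabla|u|^2/2$. Therefore $u$ is a solution if and only if

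$$\mathcal A(v,\varphi)+F\int\omega\,h^\perp\cdot\varphi+\int(v\cdot\nabla v)\cdot\varphi=\ell(\varphi)\quad\text{for all }\varphi\in X. \tag{2.1}$$

We use two decompositions of $v\in X$. For the first, write $v=Ue_r+Ve_\theta$, and let a bar denote the average in $\theta$. Then $\partial_r(rU)=-\partial_\theta V$ and $\bar U=0$. We put

$$\bar v=\bar Ve_\theta,\qquad w=v-\bar v,\qquad \zeta=\omega-\bar\omega=\operatorname{curl}w,\qquad m=\overline{\zeta U},\qquad\Gamma=r\bar V,$$

so that $\Gamma'=r\bar\omega$. The map $v\mapsto\bar v$ is the average over rotations. It is an orthogonal projection both in $H^1$ and for $\mathcal A$.

For the second, let $X_0=\{\nabla^\perp\psi:\psi\in H^2\cap H^1_0(\Omega)\}$. The stream function of $v$ is constant on each boundary circle, so there is a unique decomposition

$$v=tR+z,\qquad t\in\mathbb R,\quad z\in X_0 .$$

Here $\operatorname{curl}z=\omega-2t$, $w=z-\bar z\in X_0$ and $\|w\|_{H^1}\le\|z\|_{H^1}$. As $X_0$ contains no nonzero rigid motion, Korn's inequality gives

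$$\|\varphi\|_{H^1}\le C(a)\|\mathbb D\varphi\|\quad\text{for all }\varphi\in X_0. \tag{2.2}$$

**Remark 2.1.** (a) By (2.2) and $\beta>0$, the form $\mathcal A$ is coercive on $X$. The function $\Phi(u,\cdot)$ is affine, and $\Phi(\cdot,y)$ is sequentially weakly upper semicontinuous because $H^1\subset L^4$ compactly. In particular, $\Phi$ is Brézis pseudomonotone in the sense of [3, 5].

(b) Every solution belongs to $H^2$, hence to $C(\bar\Omega)$, and satisfies

$$\omega=(2-\beta)V+\beta W\ \text{ on } r=1,\qquad \omega=(2/a+\beta)V\ \text{ on } r=a. \tag{2.3}$$

We recall the standard argument. Integration by parts gives, for $v,\varphi\in X$,

$$\mathcal A(v,\varphi)=\int\omega\operatorname{curl}\varphi-(2-\beta)\int_{r=1}v\cdot\varphi+(2/a+\beta)\int_{r=a}v\cdot\varphi .$$

So (2.1) with $\varphi\in X_0$ says that $\omega\in L^2$ is the very weak solution of

$$\Delta\omega=\operatorname{div}(\omega u+f^\perp) \tag{2.4}$$

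with the Dirichlet data (2.3), which lie in $H^{1/2}(\partial\Omega)$. From $\omega u\in L^{4/3}$ we get $\omega\in W^{1,4/3}\subset L^4$. Then $\omega u\in L^2$, $\omega\in H^1$ and $v\in H^2$. The pressure belongs to $H^1$.

**Definition 2.2.** For $\beta\geq0$ and $F\in\mathbb R$, let

$$k(r)=r^{-F}\Big(\frac{a^{F+2}}{2+\beta a}+\int_a^r s^{F+1}ds\Big)>0,\qquad \Theta(\beta,F)=1-(2-\beta)k(1).$$

**Remark 2.2.** If $\beta\ge2$, then $\Theta\ge1$. As a function of $F$, the number $k(1)$ has negative derivative and decreases from $+\infty$ to $0$. At $F=0$ it is at most $1/2$, with equality when $\beta=0$. Hence, for $0\le\beta<2$, the function $\Theta(\beta,\cdot)$ has a unique zero $F_*(\beta)$, and $\partial_F\Theta>0$. By the implicit function theorem, $F_*$ is smooth. Moreover $F_*(0)=0$, and $F_*(\beta)<0$ for $0<\beta<2$.

**Lemma 2.1.** *Let $u$ be a solution. Put $J=\nabla\omega-(F\omega-\lambda)h-f^\perp$ and $g=\overline{f\cdot e_\theta}+\lambda/r-m$. Then, for some $\Pi\in H^1(\Omega)$,*

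$$J-\omega v=-\nabla^\perp\Pi,\qquad \overline{J\cdot e_r}=m. \tag{2.5}$$

*Furthermore,*

$$\bar\omega(r)=r^F\Big(\bar\omega(1)+\int_r^1s^{-F}g\,ds\Big),\qquad 
\Theta(\beta,F)\,\bar\omega(1)=\beta W+(2-\beta)\int_a^1kg\,dr, \tag{2.6}$$

*and the torque balance*

$$\beta\big(\Gamma(1)+a\Gamma(a)\big)+F\int_a^1r\bar\omega\,dr=\beta W+\frac1{2\pi}\Big(\lambda|\Omega|+\int f\cdot R\Big) \tag{2.7}$$

*holds.*

*Proof.* Since $\Delta u=\nabla^\perp\omega$, the momentum equation reads $(J-\omega v)^\perp=\nabla\Pi$ with $\Pi=p+|u|^2/2$. The radial component of $\nabla^\perp\Pi$ has zero average on circles, and $\overline{\omega U}=m$. This proves (2.5).

The second identity in (2.5) is $\bar\omega'-F\bar\omega/r=-g$, which gives the formula for $\bar\omega$. By (2.3), $\Gamma(a)=a^2\bar\omega(a)/(2+\beta a)$. Fubini's theorem then yields

$$\Gamma(1)=\Gamma(a)+\int_a^1r\bar\omega\,dr=k(1)\bar\omega(1)+\int_a^1kg\,dr .$$

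Inserting this in $\bar\omega(1)=(2-\beta)\Gamma(1)+\beta W$ completes the proof of (2.6).

Finally, $\mathbb DR=0$ implies $\int(v\cdot\nabla v)\cdot R=0$, so (2.1) with $\varphi=R$ is (2.7). □

**Lemma 2.2.** *For every solution, $\omega=\omega_1+\omega_2$, where $\omega_1\in H^1_0(\Omega)$, $\|\nabla\omega_1\|\le\|f\|$, and $\min_{\partial\Omega}\omega\le\omega_2\le\max_{\partial\Omega}\omega$. In particular, $\|\omega_1\|_{L^4}+\|\bar\omega_1\|_\infty\le C(a)\|f\|$ and*

$$\|\omega_2-2t\|_\infty\le(2/a+\beta)\|z\|_\infty+\beta|t|+\beta|W|. \tag{2.8}$$

*Proof.* The drift $u$ is bounded and divergence free. By the Lax–Milgram theorem, the linear equation (2.4) has a solution $\omega_1\in H^1_0$, and testing with $\omega_1$ gives $\|\nabla\omega_1\|\le\|f\|$. The function $\omega_2=\omega-\omega_1$ solves $\Delta\omega_2=u\cdot\nabla\omega_2$, so the weak maximum principle applies to it. Substituting $V=tr+z\cdot e_\theta$ in (2.3) gives (2.8). □

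## 3. Nonexistence Results and Regularization Method

We begin with the rigidity estimate. Its constants are independent of $t$ and $W$.

**Lemma 3.1.** *Let $u$ be a solution such that $t\ne0$ and*

$$\|z\|_\infty\le\frac{a^2}{60}|t|,\qquad |F|\,\|\bar\omega\|_\infty+|\lambda|\le M|t|. \tag{3.1}$$

*There are constants $C$ and $T$, depending only on $a$, $M$ and an upper bound for $\beta+|F|$, such that*

*(i) $|t|\,\|U\|+\|J\|\le C(\|w\|_{H^1}+\|f\|)$;*

*(ii) $\|w\|_{H^1}\le\|f\|$ whenever $|t|\ge T$.*

*Proof.* **Step 1: the flow direction.** Put $\Lambda=V/r$ and $\kappa=a/60$. By (3.1),

$$|\Lambda-t|\le\kappa|t|,\qquad |U|\le\kappa|t|r .$$

Hence $\sigma=r^2U/V$ belongs to $H^1_0(\Omega)$, and $rU=\Lambda\sigma$.

Let $E=v_1\nabla v_2-v_2\nabla v_1$, where $v_1,v_2$ are the Cartesian components of $v$. Since $\operatorname{div}v=0$, we have $E^\perp=v\cdot\nabla v$, that is, $E=\omega v-\nabla^\perp|v|^2/2$. In polar components,

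$$E=U\nabla V-V\nabla U+|v|^2h^\perp=-\Lambda^2\nabla\sigma+2\Lambda^2\sigma h+|v|^2h^\perp .$$

By (2.5), the field $Y=J-E$ satisfies

$$Y=J+\Lambda^2\nabla\sigma-2\Lambda^2\sigma h-|v|^2h^\perp=-\nabla^\perp\big(\Pi-|v|^2/2\big). \tag{3.2}$$

In particular, $Y$ is orthogonal in $L^2$ to the gradients of functions in $H^1_0$ and to the gradients of radial functions in $H^1$. Testing with $\nabla\sigma$, we get

$$\int\Lambda^2|\nabla\sigma|^2=-\int J\cdot\nabla\sigma+2\int\frac{\Lambda^2\sigma\,\partial_r\sigma}{r}+\int\frac{(U^2+V^2)\,\partial_\theta\sigma}{r^2}.$$

There are two exact cancellations. As $\sigma$ and $U$ vanish on $\partial\Omega$,

$$\int\frac{\sigma\,\partial_r\sigma}{r}=0,\qquad 
\int\frac{V^2\partial_\theta\sigma}{r^2}=-2\int U\,\partial_\theta V=\int_0^{2\pi}\!\!\int_a^1\partial_r\big((rU)^2\big)\,dr\,d\theta=0 .$$

Consequently,

$$\int\Lambda^2|\nabla\sigma|^2=-\int J\cdot\nabla\sigma+2\int\frac{(\Lambda^2-t^2)\sigma\,\partial_r\sigma}{r}+\int\frac{U^2\partial_\theta\sigma}{r^2}.$$

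We have $|\Lambda^2-t^2|\le\kappa(2+\kappa)t^2$ and $U^2\le\kappa(1+\kappa)t^2|\sigma|$. Also $\|\sigma\|\le\|\nabla\sigma\|$, by the Poincaré inequality in the unit disc. So the last two terms together are at most $7\kappa a^{-1}t^2\|\nabla\sigma\|^2\le t^2\|\nabla\sigma\|^2/8$. Since $\Lambda^2\ge t^2/4$, it follows that $t^2\|\nabla\sigma\|\le8\|J\|$. From $rU=\Lambda\sigma$ and (3.2) we conclude that

$$|t|\,\|U\|+\big\|Y+|v|^2h^\perp\big\|\le C\|J\|. \tag{3.3}$$

**Step 2: the vorticity gradient.** Let $\gamma(r)$ and $\gamma_0(r)$ be the affine functions with

$$\gamma(1)=2-\beta,\qquad\gamma(a)=2/a+\beta,\qquad\gamma_0(1)=\beta W,\qquad\gamma_0(a)=0,$$

and put $\chi=\gamma V+\gamma_0$. By (2.3), $\omega-\chi\in H^1_0$. Using $\int\omega v\cdot\nabla\omega=0$ and (2.5), we obtain

$$\int J\cdot\nabla\omega=\int(J-\omega v)\cdot\nabla\chi=\int Y\cdot\nabla\chi-\frac12\int\nabla^\perp|v|^2\cdot\nabla\chi .$$

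By the divergence theorem, the last integral is a sum of terms $\pm\int_0^{2\pi}\chi\,\partial_\theta(V^2)\,d\theta$ over the two boundary circles. These vanish, because on each circle $\chi$ is an affine function of $V$. In the integral containing $Y$, we may subtract the radial function $\bar\chi$ from $\chi$. Hence

$$\int J\cdot\nabla\omega=\int\big(Y+|v|^2h^\perp\big)\cdot\nabla\big(\gamma(V-\bar V)\big)-\int\frac{\gamma\,(U^2+V^2)\,\partial_\theta V}{r^2}.$$

The term with $V^2\partial_\theta V$ integrates to zero, and $\|U^2\|\le|t|\,\|U\|$. Thus (3.3) gives

$$\int J\cdot\nabla\omega\le C\|J\|\,\|w\|_{H^1}. \tag{3.4}$$

By the definition of $J$ and the second identity in (2.5),

$$\|J\|^2=\int J\cdot\nabla\omega-F\int\zeta\,h\cdot J-\int\frac{(F\bar\omega-\lambda)\,\zeta U}{r}-\int J\cdot f^\perp .$$

By (3.1) and (3.3), the third term on the right is at most $Ma^{-1}|t|\,\|U\|\,\|\zeta\|\le C\|J\|\,\|\zeta\|$. Together with (3.4), this yields $\|J\|\le C(\|w\|_{H^1}+\|f\|)$. Now (i) follows from (3.3).

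**Step 3: fast rotation.** Subtracting from the polar components of $J$ their averages in $\theta$, we find

$$\|\nabla\zeta\|\le\|J\|+C\|\zeta\|+\|f\|\le C(\|w\|_{H^1}+\|f\|).$$

Write $w=\nabla^\perp\phi$, where $\phi\in H^1_0$, $\bar\phi=0$ and $\Delta\phi=\zeta$. Elliptic regularity gives $\|\phi\|_{H^3}\le C\|\zeta\|_{H^1}$. Wirtinger's inequality gives $\|\phi\|\le\|\partial_\theta\phi\|\le\|U\|$. By interpolation and (i),

$$\|w\|_{H^1}\le C\|\phi\|^{1/3}\|\phi\|_{H^3}^{2/3}\le C|t|^{-1/3}\big(\|w\|_{H^1}+\|f\|\big).$$

This proves (ii). □

We apply Lemma 3.1 under either of the following conditions:

**(H1)** $\ \beta+|F|\le\delta(a)$;

**(H2)** $\ (1-a)(1+\beta)\le\eta$, with $F\in\mathbb R$ arbitrary.

The next two lemmas fix $\delta(a)$ and $\eta$.

**Lemma 3.2.** *For each $a\in(0,1)$ there are $\delta(a)\in(0,1)$ and $C=C(a)$ such that, under (H1), every solution satisfies $\|w\|_{H^1}\le CG$. If in addition $f=0$ and $\lambda=0$, then $w=0$.*

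*Proof.* Let $\beta+|F|\le\delta<1$. All constants in this proof depend only on $a$, and we decrease $\delta$ finitely many times. By (2.2), for small $\delta$ there is $c>0$ with

$$\mathcal A(\varphi,\varphi)+F\int(\operatorname{curl}\varphi)\,h^\perp\cdot\varphi\ge c\|\varphi\|_{H^1}^2\quad\text{for all }\varphi\in X_0. \tag{3.5}$$

Put $\rho=\delta|t|+G$. The torque balance (2.7) gives $|\lambda|\le C(\delta\|v\|_{H^1}+G)$. Take $\varphi=z=v-tR$ in (2.1). The convective term vanishes and $\mathbb Dv=\mathbb Dz$, so (2.2) gives $\|z\|_{H^1}\le C(\delta\|v\|_{H^1}+G)$. Since $\|v\|_{H^1}\le C|t|+\|z\|_{H^1}$, for small $\delta$ we obtain

$$\|z\|_{H^1}+|\lambda|\le C\rho. \tag{3.6}$$

By Lemma 2.2 and (3.6), $\|\omega_2-2t\|\le C\rho$ and $\|\omega_2-2t\|_\infty\le C(\|z\|_\infty+\rho)$. The $W^{2,4}$ estimate for the stream function of $z$ gives

$$\|z\|_\infty\le C\|\omega-2t\|_{L^4}\le C\rho+C\rho^{1/2}\big(\|z\|_\infty+\rho\big)^{1/2}.$$

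By Young's inequality and Lemma 2.2 again,

$$\|z\|_\infty+\|\bar\omega-2t\|_\infty\le C\rho. \tag{3.7}$$

We distinguish two cases.

*Case 1: $t=0$ or $G>\sqrt\delta\,|t|$.* Then $\rho\le2G$, and (3.6) gives $\|w\|_{H^1}\le CG$.

*Case 2: $t\ne0$ and $G\le\sqrt\delta\,|t|$.* Then $\rho\le2\sqrt\delta\,|t|$. For small $\delta$, (3.6) and (3.7) imply (3.1) with $M=M(a)$. By (3.7), the mean shear $S=\bar\omega-2\bar V/r$ satisfies $\|S\|_\infty\le C\sqrt\delta\,|t|$. Moreover,

$$\int(v\cdot\nabla v)\cdot w=\int(v\cdot\nabla\bar v)\cdot v=\int SUV=\int SU(V-\bar V).$$

Take $\varphi=w$ in (2.1). In the linear terms, the contributions of $\bar v$, $\lambda$ and $W$ vanish on integration in $\theta$. By (3.5) and Lemma 3.1(i),

$$\|w\|_{H^1}\le C\sqrt\delta\,|t|\,\|U\|+C\|f\|\le C\sqrt\delta\,\|w\|_{H^1}+C\|f\|.$$

Hence $\|w\|_{H^1}\le C\|f\|$ for small $\delta$. This proves the first assertion.

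Now let $f=0$ and $\lambda=0$. By (2.7) and (3.6),

$$G=\beta|W|\le C\delta\|v\|_{H^1}\le C\delta(|t|+G),$$

so $G\le\sqrt\delta\,|t|$ for small $\delta$. If $t=0$, then $G=0$ and Case 1 gives $w=0$. Otherwise Case 2 gives $w=0$. □

**Lemma 3.3.** *There is an absolute constant $\eta\in(0,1/2]$ such that, under (H2), every solution satisfies $\|w\|_{H^1}\le C(1+G)$. Here $C$ depends only on $a$ and an upper bound for $|F|$.*

*Proof.* Let $d=1-a\le1/2$. There is an absolute constant $C_0$ such that

$$\|\nabla\psi\|_\infty\le C_0\,d\,\|\Delta\psi\|_\infty\quad\text{for }\psi\in H^1_0(\Omega)\text{ with }\Delta\psi\in L^\infty. \tag{3.8}$$

Indeed, $-\Delta[(r-a)(1-r)]\ge1$, so $\|\psi\|_\infty\le d^2\|\Delta\psi\|_\infty$ by comparison. After dilation by $1/d$, the annulus has width one and boundary curvatures at most one. The local interior and boundary $W^{2,4}$ estimates [17, Theorems 9.11 and 9.13] therefore hold with absolute constants, and they give (3.8).

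Split the stream function of $z$ into the two parts in $H^1_0$ with Laplacians $\omega_2-2t$ and $\omega_1$. By (3.8) and Lemma 2.2,

$$\|z\|_\infty\le C_0d\big((4+\beta)\|z\|_\infty+\beta|t|+\beta|W|\big)+C(a)\|f\|. \tag{3.9}$$

Choose $\eta\le1/2$ with $4C_0\eta\le10^{-3}$. Under (H2), (3.9) gives $\|z\|_\infty\le|t|/500+CG$. Lemma 2.2 and (2.7) then give

$$\|v\|_{H^1}+\|\bar\omega\|_\infty+|\lambda|\le C(|t|+G). \tag{3.10}$$

Note that $a^2/60\ge1/240$. So there is $C_1$ such that $|t|\ge C_1(1+G)$ implies both (3.1), with a fixed $M$, and $|t|\ge T$. In that case Lemma 3.1(ii) gives $\|w\|_{H^1}\le\|f\|$. If $|t|<C_1(1+G)$, the assertion follows from (3.10). □

We can now describe all unforced solutions for small friction and flux. The annulus and the wall speed are arbitrary.

**Theorem 3.1.** *Let $a\in(0,1)$, $f=0$, $\lambda=0$ and $W\in\mathbb R$, and suppose that (H1) holds. Then the solutions of (1.2) are exactly the fields*

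$$u=\frac Fr\,e_r+c\,r^{F-1}k(r)\,e_\theta,\qquad\text{where } c\in\mathbb R\text{ and }\ \Theta(\beta,F)\,c=\beta W. \tag{3.11}$$

*Thus the solution is unique if $F\ne F_*(\beta)$. For all sufficiently small $\beta>0$, the pair $(\beta,F_*(\beta))$ satisfies (H1), and the problem with $F=F_*(\beta)$ has no solution for any $W\ne0$.*

*Proof.* By Lemma 3.2, any solution has $w=0$, so $g=0$ in Lemma 2.1. Then (2.6) gives $\omega=cr^F$ with $\Theta c=\beta W$. The relations $\Gamma'=r\omega$ and $\Gamma(a)=a^2\omega(a)/(2+\beta a)$ give $\Gamma=cr^Fk$, which is (3.11).

Conversely, for a field (3.11) we have $J=0$, the field $\omega v^\perp=-\omega Ve_r$ is a gradient, and (2.3) holds. So it is a solution. The remaining assertions follow from Remark 2.2. □

Next we allow arbitrary forces.

**Theorem 3.2.** *Suppose that (H1) or (H2) holds.*

*(i) If $\beta\ge2$, or if $\beta<2$ and $F\ne F_*(\beta)$, then the solution set of (1.2) is nonempty and bounded in $H^1$ for all $f\in L^2$ and $\lambda,W\in\mathbb R$.*

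*(ii) If $\beta<2$ and $F=F_*(\beta)$, there is $C=C(a,\beta)$ such that (1.2) has no solution whenever*

$$|\lambda|>C\big(1+\|f\|+|W|\big)^2 .$$

*In particular, for each $W$, the set of forces without a solution contains balls of $L^2$ of arbitrarily large radius.*

*Proof.* By Lemmas 3.2 and 3.3, every solution satisfies

$$\|w\|_{H^1}\le C(1+G),\qquad\int_a^1|m|\,dr\le C\|w\|_{H^1}^2\le C(1+G)^2, \tag{3.12}$$

where $C$ is independent of $\lambda$ and locally uniform in $(\beta,F)$.

(ii) Since $\Theta=0$, (2.6) becomes

$$(2-\beta)\lambda\int_a^1\frac kr\,dr=-\beta W+(2-\beta)\int_a^1k\,\big(m-\overline{f\cdot e_\theta}\big)\,dr .$$

As $k>0$, the assertion follows from (3.12).

(i) Fix $a$, and let $\mathcal P$ be the set of pairs $(\beta,F)$ with $\beta>0$ and $\Theta\ne0$ that satisfy (H1) or (H2). On $\mathcal P$, (2.6) and (3.12) bound $\|\bar\omega\|_\infty$. They therefore bound $\Gamma(a)$ and $\|\bar v\|_{H^1}$ as well. So all solutions are bounded in $H^1$, uniformly for bounded data and for $(\beta,F)$ in a compact subset of $\mathcal P$.

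Equip $X$ with the scalar product given by $\mathcal A$ at $\beta=1$. By compactness of the trace map into $L^2(\partial\Omega)$ and of the embedding $H^1\subset L^4$, equation (2.1) takes the form $v+\mathcal K(v)=0$, where $\mathcal K$ is continuous and compact jointly in $v$, $\beta$ and $F$. By the bound just proved, the Leray–Schauder degree of $I+\mathcal K$ on large balls is independent of the data and constant along paths in $\mathcal P$. It remains to show that this degree is not zero.

Suppose first that (H1) holds, and take $\ell=0$. By Theorem 3.1, $v=0$ is the only solution. Let $v$ lie in the kernel of the linearization at $0$, which is (2.1) without the convective term. Testing with $w$ and using (3.5), we get $w=0$. Then $v\cdot\nabla v$ is a gradient, so $v$ also solves the nonlinear equation, and $v=0$. Hence the linearization is invertible and the degree is $\pm1$.

Now let $(\beta,F)\in\mathcal P$ satisfy (H2). Using Remark 2.2, we join it within $\mathcal P$ to a pair satisfying (H1).

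- If $\Theta>0$, move $F$ to $0$ and then decrease $\beta$.
- If $\Theta<0$, then $\beta<2$ and $F<F_*(\beta)$. Move $F$ to $F_*(\beta)-\delta(a)/3$, and then decrease $\beta$ along the curve $F=F_*(\beta)-\delta(a)/3$.

In both cases the degree is $\pm1$, and a solution exists. □

Below the threshold $\beta=2$, no body force is needed for nonexistence.

**Theorem 3.3.** *For every $\beta\in(0,2)$ there is $a_0(\beta)<1$ with the following property. If $a_0(\beta)<a<1$, $F=F_*(\beta)$, $f=0$ and $\lambda=0$, then (1.2) has no solution when $|W|$ is sufficiently large.*

*Proof.* By reflection we may assume $W>0$. Let $d=1-a\le1/2$, and let $u$ be a solution. From $\Theta=0$ we get $a^{F+2}\le4/(2-\beta)$. Since $F<0$ and $\log(1/a)\ge d$, it follows that

$$|F|\,d\le2+\log\frac4{2-\beta}.$$

By Lemma 2.2, (2.3) and $W>0$, we have $\omega\ge-6\|v\|_\infty$. Using $F<0$ in (2.7), we obtain

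$$\beta W\le(4+6|F|d)\,\|v\|_\infty\le C_\beta\big(|t|+\|z\|_\infty\big),$$

with $C_\beta$ independent of $a$. We insert this in (3.9). If $d$ is small enough in terms of $\beta$, we get

$$\|z\|_\infty\le|t|/240,\qquad\beta W\le2C_\beta|t|.$$

In particular $t\ne0$, and by (2.8) condition (3.1) holds with $M=M(a,\beta)$. If $|t|\ge T$, Lemma 3.1(ii) gives $w=0$, and then (2.6) gives $\beta W=0$, a contradiction. Therefore $|t|<T$ and $W<2C_\beta T/\beta$. □

We turn to Tikhonov regularization. As in [5, Example 3.1], we use the increment of a strongly convex function, namely

$$\Psi(u,y)=\tfrac12\mathcal A(y,y)-\tfrac12\mathcal A(u,u).$$

For $\varepsilon>0$, the regularized problem is to find $u_\varepsilon\in K_F$ with

$$\Phi(u_\varepsilon,y)+\varepsilon\Psi(u_\varepsilon,y)\ge0\quad\text{for all }y\in K_F. \tag{3.13}$$

**Theorem 3.4.** *Let $f=0$, $\lambda=0$, $W\ne0$ and $F=F_*(\beta)$, and suppose that (H1) holds. Then (3.13) has exactly one solution for each $\varepsilon>0$. As $\varepsilon\to0$,*

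$$\varepsilon u_\varepsilon\to\frac{\beta W}{|F_*|\,\partial_F\Theta(\beta,F_*)}\;r^{F_*-1}k(r)\,e_\theta\ne0\quad\text{in }H^1 .$$

*Proof.* The left side of (3.13) is convex and differentiable in $y$ and vanishes at $y=u_\varepsilon$. So (3.13) is equivalent to

$$(1+\varepsilon)\mathcal A(u_\varepsilon,\varphi)+\int(u_\varepsilon\cdot\nabla u_\varepsilon)\cdot\varphi=\ell(\varphi)\quad\text{for all }\varphi\in X.$$

This says that $u_\varepsilon/(1+\varepsilon)$ solves (1.2) with flux parameter $F_\varepsilon=F_*/(1+\varepsilon)$ and wall speed $W/(1+\varepsilon)^2$. The pair $(\beta,F_\varepsilon)$ satisfies (H1), and $F_\varepsilon\ne F_*$. By Theorem 3.1, this problem has a unique solution, given by (3.11). The limit follows from

$$\Theta(\beta,F_\varepsilon)=\varepsilon|F_*|\,\partial_F\Theta(\beta,F_*)+O(\varepsilon^2).\qquad\square$$

**Example 3.1.** We compute the exceptional flux for small friction. At $(\beta,F)=(0,0)$ we have $\partial_\beta\Theta=(1+a^3)/2$ and $\partial_F\Theta=(1-a^2)/2$. Hence

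$$F_*(\beta)=-\frac{1+a^3}{1-a^2}\,\beta+O(\beta^2).$$

For $a=1/2$, this is $F_*=-\tfrac32\beta+O(\beta^2)$.

The formula has a mechanical meaning. A rigid rotation $tR$ loses angular momentum by friction at the rate $2\pi\beta t(1+a^3)$. The inward flux supplies it at the net rate $2\pi|F|t(1-a^2)$. At $F=F_*$ the two rates agree to first order for every $t$, so no speed of rotation balances the torque of the moving wall. Theorem 3.1 shows that no other steady motion balances it either.

We end by comparing these results with earlier work.

**Remark 3.1.** (a) The bifunctions of Theorem 3.4 satisfy the convexity and sequential continuity assumptions of [5, Theorems 3.4 and 3.5]. Their linear part $\mathcal A$ is coercive, and the regularized problems are uniquely solvable. Thus the coercivity assumption in [5, Theorem 3.5] cannot be omitted, even for the planar Navier–Stokes operator with constant data. Since there is no solution, the weak coercivity condition $(\mathscr C_1)$ of [5, Theorem 3.3] fails for every choice of the function $\mu$.

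(b) By Theorems 3.2 and 3.3, the constant $2$ in the friction condition of [10] cannot be replaced by a smaller one. In particular, the theorem of [8] does not extend to Navier slip with arbitrary positive friction. Existence is also proved in [10] for small fluxes. By Theorem 3.1, in an annulus the required smallness cannot be uniform as $\beta\to0$.

(c) We have not computed $\delta(a)$ or $\eta$. Our results do not decide solvability when both (H1) and (H2) fail.
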